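\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\pA}{p_{\mathrm{A}}}
\newcommand{\popt}{p_{\mathrm{opt}}}
\newcommand{\fS}{f_{\widehat{S}}}
\newcommand{\fF}{f_{\mathcal{F}}}
\newcommand{\Rad}{\mathfrak{R}_n}

\title{A Short Proof of the Error Bound for Learning from\\ Hard Labels with Additional Supervision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A hard label can be turned into a soft label by combining it with a second distribution over the classes, called {\it additional supervision}.
Sugiyama and Uchida (2025) bounded the risk of a model trained on such labels in terms of their Kullback--Leibler divergence from the true label distribution.
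Their proof passes through Hellinger distances and square roots of risks, and their bound contains a term of order $n^{-1/4}$.
This leads us to ask: {\it How much of this argument is needed?}
We give a two-step proof that works with the excess loss over the best model in the class.
The first step is a one-sided Rademacher inequality, and the second combines empirical optimality with Pinsker's inequality.
Under the same assumptions and at the same confidence level, the resulting bound is term by term at most the original one.
The $n^{-1/4}$ term disappears, the complexity term is halved, and the one remaining label-quality term has the best possible constant.
We also derive the two decomposition theorems of the same paper from a single identity.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

When instances are scarce, one may try to learn more from each of them by enriching its label.
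Sugiyama and Uchida \cite{su} study a soft label $p_\lambda$ formed as an affine combination of the observed hard label and additional supervision $\pA$, with mixing coefficient $\lambda$.
They prove three theorems.
Their Theorems 4.1 and 4.3 split the Kullback--Leibler (KL) divergence between the true label distribution $p_*$ and $p_\lambda$ into a bias and a variance.
Their Theorem 4.6, which we take as the main theorem, bounds the risk of the trained model in terms of this divergence.
We revisit the proofs through two questions.

\textbf{RQ1: What is needed to separate the roles of $\pA$ and $\lambda$?}
The argument in \cite{su} first invokes the generalized Pythagorean theorem of information geometry.
It then finds the optimal mixture, the bias and the variance in three separate calculations.

\textbf{RQ2: What is needed to pass from label quality to generalization?}
The proof of the main theorem in \cite{su} rests on three lemmas and a corollary.
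It treats the trained model and the best model by different methods, and substitutes the estimate for one into a square root in the estimate for the other.

\textbf{Answer for RQ1.}
The chain rule for the KL divergence is enough.
Once a soft label is parametrized by its mass on the hard-labeled class, the objective, the bias and the variance are three instances of that rule (Section~\ref{subsec:interpretation}).

\textbf{Answer for RQ2.}
The two risks never have to be estimated separately.
We subtract the loss of the best model first, so that the sampling error and the label error each have to be bounded only once, and only from one side.
This gives a stronger inequality from three textbook facts, all of which the original proof also uses (Section~\ref{subsec:error}).
No result of \cite{su} is assumed.

\section{Related Work}
\label{sec:related}

\subsection{Supervised Learning}
\label{subsec:supervised}

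We follow the notation of \cite{su}.
Let $\mathcal{X}\subseteq\mathbb{R}^d$, let $\mathcal{Y}\subset\mathbb{R}$ be a discrete set of classes, and let $S=\{(\bm{x}_i,y_i)\}_{i=1}^n$ be an i.i.d.\ sample from $p_*(\bm{x},y)$.
Fix a class $\mathcal{F}$ of real-valued measurable functions on $\mathcal{X}$ and a nonnegative loss $l$.
The risk is $R_l(f):=\mathbb{E}_{p_*(\bm{x},y)}[l(f(\bm{X}),Y)]$, and $\fF$ denotes a minimizer of $R_l$ over $\mathcal{F}$.
The Rademacher complexity is
\[
\Rad(\mathcal{F}):=\mathbb{E}\Big[\sup_{f\in\mathcal{F}}\frac1n\sum_{i=1}^n\sigma_i f(\bm{x}_i)\Big],
\]
where the $\sigma_i$ are independent uniform signs, independent of $S$ \cite{mohri,ssbd}.
As usual, suprema are assumed measurable.
Working with the excess loss relative to $\fF$ is a standard device in learning theory; see, for example, Bartlett and Mendelson \cite{bm}.

\subsection{Error Bounds for Imperfect Labels}

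Bounds that add a label error to a complexity term are well established.
For distillation, Menon et al.\ \cite{menon} give one in terms of the $L_2$ distance between $p_*$ and a teacher trained on separate data.
Ren et al.\ \cite{ren} extend their analysis of the risk estimator to total variation and KL divergences.
Xie et al.\ \cite{xie} and Pan et al.\ \cite{pan} obtain excess risk bounds of this kind for multi-label learning from pseudo-labels.

The closest work is \cite{su} itself, which contains the only proof of its main theorem known to us.
We keep two of its ideas: averaging the loss over $p_*(y|\bm{x})$ before applying contraction, and using Pinsker's inequality, which is applied there to one of the two error terms.
We introduce no new tool.
Our contribution is to show that these two ideas, applied to the excess loss, prove the whole theorem and make the rest of the argument unnecessary.

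\subsection{Decompositions of the KL Divergence}

Splitting a KL divergence into a part for one class and a part for the others is a case of the chain rule \cite{cover}.
Zhao et al.\ \cite{zhao} build decoupled knowledge distillation on this split.
It also appears as an intermediate step in \cite[Appendix A.2]{su}.
We observe that it yields both decomposition theorems on its own.

\section{Formulation}
\label{sec:formulation}

This section recalls the framework of \cite{su}.
For $i\in[n]$, let $p_S(\cdot|\bm{x}_i)$ be the point mass at $y_i$, and let $\pA(\cdot|\bm{x}_i)$ be any distribution on $\mathcal{Y}$.
The soft label is
\begin{align}
p_\lambda(y|\bm{x}_i):=\lambda(\bm{x}_i)\,p_S(y|\bm{x}_i)+(1-\lambda(\bm{x}_i))\,\pA(y|\bm{x}_i).
\label{eq:soft}
\end{align}
We call $\lambda(\bm{x}_i)\in\mathbb{R}$ {\it admissible} if this is a probability distribution, and we use only admissible coefficients.
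The trained model $\fS$ is any minimizer over $\mathcal{F}$ of
\[
\widehat{R}_{l,\widehat{S}}(f):=\frac1n\sum_{i=1}^n\sum_{y\in\mathcal{Y}}p_\lambda(y|\bm{x}_i)\,l(f(\bm{x}_i),y).
\]
We measure label quality by
\[
D:=\frac1n\sum_{i=1}^n\KL\big(p_*(\cdot|\bm{x}_i)\,\|\,p_\lambda(\cdot|\bm{x}_i)\big),
\qquad
V:=\frac1n\sum_{i=1}^n\big\|p_*(\cdot|\bm{x}_i)-p_\lambda(\cdot|\bm{x}_i)\big\|_1 .
\]
The first quantity is written $D(\pA,\lambda)$ in \cite{su}.
Logarithms are natural, divergences may be infinite, and terms with weight zero are omitted from sums.

\section{Theoretical Analysis}
\label{sec:analysis}

Sections~\ref{subsec:interpretation} and~\ref{subsec:error} answer RQ1 and RQ2.
Neither depends on the other.

\subsection{Theoretical Interpretation of the Soft Label}
\label{subsec:interpretation}

Fix $i\in[n]$ and drop $\bm{x}_i$ from the notation.
Let $p_{*,\neq y_i}$ and $p_{\mathrm{A},\neq y_i}$ denote $p_*$ and $\pA$ conditioned on $Y\neq y_i$.
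If $p_*(y_i)=1$, the former may be any distribution on the other classes.
Write $d(a\|b):=a\log\frac ab+(1-a)\log\frac{1-a}{1-b}$.
The following statement combines Theorems 4.1 and 4.3 of \cite{su}, and is proved in Appendix~\ref{apdx:decomposition}.

\begin{theorem}
\label{thm:decomposition}
Suppose $\pA(y_i)<1$.
Then $\lambda^*:=\frac{p_*(y_i)-\pA(y_i)}{1-\pA(y_i)}$ minimizes $\KL(p_*\|p_\lambda)$ over admissible $\lambda$, uniquely if the minimum is finite.
With $\popt:=p_{\lambda^*}$, every admissible $\lambda$ satisfies
\begin{align}
\KL(p_*\|p_\lambda)&=\KL(p_*\|\popt)+\KL(\popt\|p_\lambda),\label{eq:decomp}\\
\mathrm{Bias}:=\KL(p_*\|\popt)&=(1-p_*(y_i))\,\KL(p_{*,\neq y_i}\|p_{\mathrm{A},\neq y_i}),\label{eq:bias}\\
\mathrm{Variance}:=\KL(\popt\|p_\lambda)&=d\big(p_*(y_i)\,\|\,p_\lambda(y_i)\big).\label{eq:variance}
\end{align}
\end{theorem}

The assumption $\pA(y_i)<1$ is implicit in \cite{su}, since it is needed to define $p_{\mathrm{A},\neq y_i}$.
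Without it, all the $p_\lambda$ coincide and Eq.~\eqref{eq:decomp} is trivial.
If the minimum is infinite, every admissible coefficient is a minimizer.
Equations~\eqref{eq:decomp} and~\eqref{eq:bias} then hold for any of them, while Eq.~\eqref{eq:variance} requires the choice $\lambda^*$.

\subsection{Generalization Error Analysis}
\label{subsec:error}

Our main result is the following bound.
Appendix~\ref{apdx:error} contains its proof.

\begin{theorem}
\label{thm:main}
Suppose that $0\le l\le M_l$ and that $l$ is $L_l$-Lipschitz in its first argument.
For every $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{align}
R_l(\fS)\le R_l(\fF)+2L_l\Rad(\mathcal{F})+2M_l\sqrt{\frac{\log(1/\delta)}{2n}}+M_lV.
\label{eq:main}
\end{align}
Moreover, $V\le\sqrt{2D}$ for every sample.
\end{theorem}

Replacing $V$ by $\sqrt{2D}$ and adding nonnegative terms to the right-hand side gives the original theorem.

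\begin{corollary}[Theorem 4.6 of \cite{su}]
\label{cor:original}
Under the same assumptions, with probability at least $1-\delta$,
\begin{align}
\begin{split}
R_l(\fS)\le{}&4L_l\Rad(\mathcal{F})+2M_l\sqrt{\tfrac{\log(1/\delta)}{2n}}\\
&+2\sqrt{2M_lD}\,\Big\{2L_l\Rad(\mathcal{F})+M_l\sqrt{\tfrac{\log(1/\delta)}{2n}}+R_l(\fF)+M_l\sqrt{2D}\Big\}^{1/2}\\
&+M_l\big(2D+\sqrt{2D}\big)+R_l(\fF).
\end{split}
\label{eq:original}
\end{align}
\end{corollary}

The added terms are $2L_l\Rad(\mathcal{F})$, $2M_lD$ and the entire second line of Eq.~\eqref{eq:original}.
That line is the source of the order $n^{-1/4}$ discussed in \cite{su}.
Theorem~\ref{thm:main} shows that it can be deleted: if $\Rad(\mathcal{F})=\mathcal{O}(n^{-1/2})$, the excess risk is at most $M_l\sqrt{2D}+\mathcal{O}(n^{-1/2})$, with an implied constant that does not depend on the soft labels.

The version with $V$ also applies to sparse soft labels.
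The T1OC and T2OC labels in the experiments of \cite{su} are supported on at most three classes.
For them, $D=\infty$ as soon as some $p_*(\cdot|\bm{x}_i)$ gives positive mass to four classes, whereas Eq.~\eqref{eq:main} has a finite label term.

\section{Example}
\label{sec:example}

We check that the remaining term $M_l\sqrt{2D}$ cannot be reduced by a constant factor.
This example is not used in the proofs.

\textbf{Setting.}
Let $\mathcal{X}$ be a single point, let $\mathcal{Y}=\{0,1\}$, and let $\mathcal{F}$ consist of the constants $0$ and $1$.
Take $l(u,y)=M_l\min\{|u-y|,1\}$.
For $t\in(0,1/2)$, set $p_*(1)=\frac12+t$, $\pA(1)=\frac12-t^2$ and $\lambda=0$.

\textbf{Result.}
For every sample, $\fS=0$ and $\fF=1$, so the excess risk is $2M_lt$.
On the other hand, $D=d(\frac12+t\,\|\,\frac12-t^2)=2t^2+\mathcal{O}(t^3)$, so $M_l\sqrt{2D}=2M_lt\,(1+\mathcal{O}(t))$.
Since $\Rad(\mathcal{F})\le n^{-1/2}$, the two sampling terms in Eq.~\eqref{eq:main} vanish as $n\to\infty$.
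Taking $t$ small and then $n$ large shows that $M_lV$ cannot be replaced by $cM_l\sqrt{2D}$ for any $c<1$.

\section{Conclusion}

We proved the error bound of Sugiyama and Uchida, in a stronger form, by applying one deviation inequality and one change of labels to the excess loss.
The proof needs no Hellinger distance, no comparison of square roots of risks, no separate bound on the training risk, and no union bound.
We also reduced their two decomposition theorems to the chain rule.

\appendix

\section{Proof of Section~\ref{subsec:interpretation}}
\label{apdx:decomposition}

\begin{proof}[Proof of Theorem~\ref{thm:decomposition}]
For $a\in[0,1]$ and a distribution $r$ on $\mathcal{Y}\setminus\{y_i\}$, let $[a,r]$ be the distribution with mass $a$ at $y_i$ and mass $(1-a)r(y)$ at each $y\neq y_i$.
Splitting the logarithm of a product gives the chain rule
\begin{align}
\begin{split}
\KL\big([a,r]\,\|\,[b,s]\big)
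&=a\log\frac ab+(1-a)\sum_{y\neq y_i}r(y)\log\frac{(1-a)r(y)}{(1-b)s(y)}\\
&=d(a\|b)+(1-a)\KL(r\|s).
\end{split}
\label{eq:chain}
\end{align}
Take $a=p_*(y_i)$, $r=p_{*,\neq y_i}$ and $s=p_{\mathrm{A},\neq y_i}$, so that $p_*=[a,r]$.
By Eq.~\eqref{eq:soft}, $p_\lambda=[b,s]$ with $b=\lambda+(1-\lambda)\pA(y_i)$, and $\lambda\mapsto b$ maps the admissible coefficients bijectively onto $[0,1]$.
In Eq.~\eqref{eq:chain}, only $d(a\|b)$ depends on $b$.
It is nonnegative and vanishes exactly at $b=a$, that is, at $\lambda=\lambda^*$.
This proves the claim about the minimizer and shows that $\popt=[a,s]$.

Applied to the pairs $([a,r],[a,s])$ and $([a,s],[b,s])$, Eq.~\eqref{eq:chain} gives $\mathrm{Bias}=(1-a)\KL(r\|s)$ and $\mathrm{Variance}=d(a\|b)$.
Their sum is $\KL(p_*\|p_\lambda)$, again by Eq.~\eqref{eq:chain}.
\end{proof}

\section{Proof of Section~\ref{subsec:error}}
\label{apdx:error}

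\subsection{Preparation for the Proof of Theorem~\ref{thm:main}}

We use three textbook facts, none of which concerns soft labels.

\textbf{Rademacher inequality} \cite[Theorem 3.3]{mohri}.
Let $\mathcal{G}$ be a class of measurable functions from $\mathcal{X}$ into a fixed interval of length $B$.
With probability at least $1-\delta$, every $g\in\mathcal{G}$ satisfies
\[
\mathbb{E}[g(\bm{X})]\le\frac1n\sum_{i=1}^n g(\bm{x}_i)+2\Rad(\mathcal{G})+B\sqrt{\frac{\log(1/\delta)}{2n}}.
\]
The reference treats $[0,1]$, and an affine rescaling gives this form.

\textbf{Contraction} \cite[Lemma 26.9]{ssbd}.
If $A\subseteq\mathbb{R}^n$ and $\phi_1,\dots,\phi_n:\mathbb{R}\to\mathbb{R}$ are $L$-Lipschitz, then
\[
\mathbb{E}_\sigma\Big[\sup_{\bm{u}\in A}\sum_{i=1}^n\sigma_i\phi_i(u_i)\Big]\le L\,\mathbb{E}_\sigma\Big[\sup_{\bm{u}\in A}\sum_{i=1}^n\sigma_iu_i\Big].
\]

\textbf{Pinsker's inequality} \cite[Lemma 11.6.1]{cover}.
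Any two distributions satisfy $\|p-q\|_1^2\le2\KL(p\|q)$.

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $f\in\mathcal{F}$, define the excess loss and its conditional mean:
\[
h_f(\bm{x},y):=l(f(\bm{x}),y)-l(\fF(\bm{x}),y),
\qquad
g_f(\bm{x}):=\sum_{y\in\mathcal{Y}}p_*(y|\bm{x})\,h_f(\bm{x},y).
\]
Both take values in $[-M_l,M_l]$, and $\mathbb{E}[g_f(\bm{X})]=R_l(f)-R_l(\fF)$.

{\it Step 1: sampling error.}
For fixed $\bm{x}$, the value $g_f(\bm{x})$ is an average of $L_l$-Lipschitz functions of $f(\bm{x})$.
Contraction therefore gives $\Rad(\{g_f:f\in\mathcal{F}\})\le L_l\Rad(\mathcal{F})$.
By the Rademacher inequality with $B=2M_l$, with probability at least $1-\delta$, every $f\in\mathcal{F}$ satisfies
\begin{align}
R_l(f)-R_l(\fF)\le\frac1n\sum_{i=1}^n g_f(\bm{x}_i)+2L_l\Rad(\mathcal{F})+2M_l\sqrt{\frac{\log(1/\delta)}{2n}}.
\label{eq:step1}
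\end{align}

{\it Step 2: label error.}
Take $f=\fS$.
Then $\frac1n\sum_{i,y}p_\lambda(y|\bm{x}_i)h_f(\bm{x}_i,y)=\widehat{R}_{l,\widehat{S}}(\fS)-\widehat{R}_{l,\widehat{S}}(\fF)\le0$.
Subtracting this nonpositive quantity gives
\begin{align}
\frac1n\sum_{i=1}^n g_f(\bm{x}_i)
\le\frac1n\sum_{i=1}^n\sum_{y\in\mathcal{Y}}\big(p_*(y|\bm{x}_i)-p_\lambda(y|\bm{x}_i)\big)\,h_f(\bm{x}_i,y)
\le M_lV.
\label{eq:step2}
\end{align}
Equations~\eqref{eq:step1} and~\eqref{eq:step2} give Eq.~\eqref{eq:main}.
Finally, convexity of the square and Pinsker's inequality give $V^2\le\frac1n\sum_i\|p_*(\cdot|\bm{x}_i)-p_\lambda(\cdot|\bm{x}_i)\|_1^2\le2D$.
\end{proof}

\subsection{Remarks on the Proof}

\textbf{Dependence on the sample.}
The event in Step 1 does not involve the soft labels, and Step 2 is deterministic.
Hence $\pA$ and $\lambda$ may depend on the whole sample in any way.

\textbf{The confidence level.}
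Estimating the two risks separately calls for deviations in both directions, and a union bound then gives $\log(2/\delta)$ in place of $\log(1/\delta)$.
Lemma B.1 of \cite{su} states a two-sided bound with $\log(1/\delta)$, which is slightly too strong.
To see this, take $n=1$, $X=Y$ uniform on $\{0,1\}$, $\mathcal{F}=\{0\}$ and $l(u,y)=\min\{|u-y|,1\}$.
The deviation is always $1/2$, while the stated bound $\sqrt{\log(1/\delta)/2}$ is smaller for $\delta>e^{-1/2}$.
Step 1 uses a single one-sided event, so Corollary~\ref{cor:original} holds with exactly the constants announced in \cite{su}.

\end{document}
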